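\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\FF}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\gen}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Classifying signals with vanishing Fourier coefficients]{Classifying signals with vanishing Fourier coefficients: the number of invariant monomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let a finite Abelian group of order $N$ act on $\C^N$ by translation. A signal with no vanishing Fourier coefficient is identified up to translation by $N$ invariant monomials. The transform of Cahill, Contreras and Contreras Hip identifies every signal, but for images it is built from about $N^3/6$ monomials. We ask how many are needed when at most $s$ coefficients vanish, at unknown frequencies. For every group and $2\le s\le(\frac12-\varepsilon)N$ the answer is $N+\Theta(s^2+s\log N)$. In particular, $o(\sqrt N)$ zeros can be tolerated at no asymptotic cost. Once more than half of the spectrum may vanish, the answer depends on the group and jumps by factors of $N$ at thresholds which we identify. For images of any format we find the answer for every $s$, up to absolute constants.
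\end{abstract}
\maketitle

\section{Introduction}

A basic task in signal processing is to decide whether two signals are translates of each other. Translation multiplies each Fourier coefficient by a root of unity, so suitable monomials in these coefficients are invariant. The power spectrum and the bispectrum are the familiar examples. A monomial carries no information, however, once one of its variables is zero, and a small system of monomials can be disabled by a few zeros in the spectrum.

Cahill, Contreras and Contreras Hip \cite{CCC} give two kinds of transforms for this problem. The first separates all orbits. It evaluates a \emph{monomial tensor} on the phases of the signal and compresses the result linearly. For an image with $N$ pixels the tensor has $N+\binom N2+\binom N3$ entries. The second uses only $N$ rational monomials, taken from \cite{HL}, and requires that no coefficient vanish. Both extremes have been studied elsewhere. Domokos \cite{Dom} characterized the sets of monomials that separate all orbits. Their least size is studied by Dufresne and Jeffries \cite{DJ} and by Schefler, Zhao and Zhong \cite{SZZ}, who express it as a count of certain sets of characters. At the other end, $N$ coefficients of the bispectrum suffice on every finite Abelian group if the spectrum has no zeros \cite{MMSHM}.

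This leaves a natural question, which we have not found in the literature: \emph{how many monomials are needed to identify every signal with at most $s$ vanishing coefficients?} Call this number $\mu_G(s)$. Our first result says that
\[
\mu_G(s)-N\asymp s^2+s\log N
\]
for every finite Abelian group $G$ of order $N$, as long as $2\le s\le(\frac12-\varepsilon)N$. Two further theorems treat larger $s$. We comment on the results before stating them.

\begin{itemize}
\item[1)] The upper bounds use ordinary monomials and no side information. The lower bounds hold even if all the moduli are supplied for free and conjugates are allowed. They therefore apply to the phase maps of \cite{CCC}. They also bound the number of distinct monomials occurring in any polynomial transform that identifies these signals, whatever its target dimension.
\item[2)] One can manage with $(1+o(1))N$ monomials exactly when $s=o(\sqrt N)$. Monomials in many variables are essential for this: a selection from the bispectrum needs at least $(N-1)s/3$ entries (Proposition \ref{quad}).
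\item[3)] The fraction $\frac12$ is sharp. For square images whose side is a power of two, the order of $\mu_G(s)$ is $N^2$ if $49\%$ of the coefficients may vanish, and $N^3$ if $51\%$ may vanish. In the second case the full tensor of \cite{CCC} is already optimal up to a constant.
\item[4)] The analogous quantity for a linear code over a finite field is the \emph{separating redundancy} of Abdel-Ghaffar and Weber \cite{AW}, for which general bounds were obtained by random sampling in \cite{TFAV}. Here a lattice must be generated, so all primes have to be treated at once. We use the linearity test of Blum, Luby and Rubinfeld \cite{BLR}, sampled at random as in \cite{GS}, and superimposed codes \cite{KS}. For $s\le\sqrt N$, appending a superimposed code to a basis of invariants would cost at least a constant times $s^2\log N/\log s$ monomials \cite{DR}, which is too much in general. The main new step is to build the code into the basis.
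\item[5)] The constructions are probabilistic, and we make no claim about the conditioning of the inverse. For groups of rank at least three we leave open the behavior at the thresholds and the range $N-s=o(N)$.
\end{itemize}

Section 2 states the results. Section 3 translates the problem into lattices and shows that a set of measurements can be completed if a random test detects its ambiguities. Section 4 treats signals with few zeros, and Section 5 treats signals with many zeros, including images.

\section{Notation and main results}

Let $G$ be an Abelian group of order $N\ge2$, and let $\Gamma\cong G$ be its dual, written additively. We describe a signal on $G$ by its Fourier coefficients $x=(x_a)_{a\in\Gamma}\in\C^\Gamma$, so that translation is given by $(gx)_a=a(g)x_a$. We write $x\sim y$ if $x$ and $y$ lie in the same orbit. Let $(e_a)$ be the standard basis of $\Z^\Gamma$, let $1_X=\sum_{a\in X}e_a$, and put
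\[
\sigma(v)=\sum_a v_a\,a\in\Gamma,\qquad L=\ker\sigma,\qquad L^+=\{v\in L: v_a\ge0\text{ for all }a\}.
\]
The invariant monomials are $x^v=\prod_a x_a^{v_a}$ with $v\in L^+$.

\begin{definition}
A set $F\subset L^+$ \emph{identifies} $x$ if every $y\in\C^\Gamma$ with $y^v=x^v$ for all $v\in F$ satisfies $y\sim x$. For $0\le s<N$, let $\mu_G(s)$ be the least size of a set that identifies every $x$ with at most $s$ zero entries.
\end{definition}

For a prime $p$ let $r_p(G)=\dim_{\FF_p}G/pG$. Logarithms are natural unless a base is shown. The symbol $\asymp$ means equality up to positive constant factors. Constants are absolute unless a subscript indicates otherwise.

\subsection{Main results}

\begin{theorem}\label{few}
Let $\varepsilon>0$. For every finite Abelian group $G$ of order $N$ and every $2\le s\le(\frac12-\varepsilon)N$,
\[
N+c\,(s^2+s\log N)\le\mu_G(s)\le N+C_\varepsilon(s^2+s\log N),
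\]
where $c>0$ is absolute and $C_\varepsilon$ depends only on $\varepsilon$.
\end{theorem}

Next, suppose only that a fraction $\delta$ of the coefficients is nonzero.

\begin{theorem}\label{fraction}
Let $0<\delta<1$, where $1/\delta$ is not a prime power. Given $G$, let $j\ge0$ be the largest integer such that
\begin{equation}\label{jdef}
r_p(G)\ge j+1\quad\text{and}\quad p^j\le1/\delta\qquad\text{for some prime }p.
\end{equation}
Then $\mu_G(\lfloor(1-\delta)N\rfloor)\asymp_\delta N^{j+2}$.
\end{theorem}

For one-dimensional signals and for images we cover every $s$, including the transitions.

\begin{theorem}\label{images}
Let $G=\Z_n\times\Z_m$, $N=nm$, $0\le s<N$ and $t=N-s$. If $\gcd(n,m)=1$, then $\mu_G(s)\asymp N+s^2$. Otherwise, let $q$ be the least prime dividing $\gcd(n,m)$. Then
\[
\mu_G(s)\asymp N+\frac{s^2N}{t}+N^2(N-qt)_+ .
\]
\end{theorem}

\section{Complete sets of measurements}

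\subsection{A lattice criterion}
For $S\subset\Gamma$ we regard $\Z^S$ as a subgroup of $\Z^\Gamma$. Put $L_S=L\cap\Z^S$, and $F_S=F\cap\Z^S$ for $F\subset L$. We call $F$ \emph{$s$-complete} if $\gen{F_S}=L_S$ whenever $|S|\ge N-s$.

Let $\T=\mathbb R/\Z$. A map $\theta:S\to\T$ extends to $\Z^S$ by $\theta(v)=\sum v_a\theta(a)$. We call $\theta$ an \emph{ambiguity} of $F$ on $S$ if it vanishes on $F_S$ and its restriction to $L_S$ has prime order. A vector $v$ \emph{detects} $\theta$ if $v\in L_S$ and $\theta(v)\ne0$.

Every proper subgroup $\Lambda$ of $L_S$ containing $F_S$ is annihilated by an ambiguity. Indeed, $L_S/\Lambda$ maps onto a subgroup of $\T$ of prime order, and the resulting map on $L_S$ extends to $\Z^S$ because $\T$ is divisible. Note also that subtracting a homomorphism $\Gamma\to\T$ from $\theta$ does not change its values on $L_S$.

The following is a version of \cite[Theorem 2.1]{Dom} for signals with large support.

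\begin{proposition}\label{criterion}
\textup{(a)} An $s$-complete set $F\subset L^+$ identifies every signal with at most $s$ zeros.

\textup{(b)} If $F\subset L$ is not $s$-complete, there are signals $x\not\sim y$ with equal moduli and at most $s$ zeros at which every monomial $x^\alpha\bar x^\beta$ with $\alpha-\beta\in F$ takes the same value.
\end{proposition}

\begin{proof}
(a) Let $S=\supp x$, and suppose $y^v=x^v$ for $v\in F$. Since $Ne_a\in L_S$, each $a\in S$ lies in the support of a member of $F_S$, so $y_a\neq0$. Thus $y$ also has at most $s$ zeros, and by symmetry $\supp y=S$. The homomorphism $v\mapsto y^v/x^v$ on $\Z^S$ is trivial on $L_S$, so it defines a character of $\gen S\le\Gamma$. This character extends to $\Gamma$, and is therefore evaluation at some $g\in G$. Hence $y=gx$.

(b) Take an ambiguity $\theta$ on a set $S$ with $|S|\ge N-s$. Put $x_a=1$ and $y_a=e^{2\pi i\theta(a)}$ on $S$, and $x_a=y_a=0$ elsewhere. Each monomial in question equals $0$ at both signals or $1$ at both. If $y$ were a translate of $x$, then $\theta$ would vanish on $L_S$.
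\end{proof}

Thus $\mu_G(s)$ is the least size of an $s$-complete subset of $L^+$. All our lower bounds are proved for $s$-complete subsets of $L$, which justifies comment 1).

We will use two elementary facts repeatedly. First, a set containing more than half of a finite group generates it. Second, by the Hermite normal form, a lattice between $d\Z^A$ and $\Z^A$ has a basis with entries in $\{0,\dots,d\}$. A \emph{basis of $L_A$} will always mean such a basis, with $d=N$. In particular $\mu_G(0)=N$.

\begin{remark}
An $s$-complete set $F\subset L^+\setminus\{0\}$ also gives a transform which, as in \cite{CCC}, takes no powers of the moduli. Let $\tilde x_a=x_a/|x_a|$, with $\tilde x_a=0$ if $x_a=0$, and set
\[
\Phi(x)=\Big((|x_a|)_{a\in\Gamma},\ \big(\tilde x^{\,v}\min_{a\in\supp v}|x_a|\big)_{v\in F}\Big).
\]
This invariant determines all the $x^v$, so it identifies signals with at most $s$ zeros. Since $\min(|x_a|,|y_a|)\,|\tilde x_a-\tilde y_a|\le|x_a-y_a|$, the component indexed by $v$ is $(1+\|v\|_1)$-Lipschitz on all of $\C^\Gamma$.
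\end{remark}

The next lemma is a form, for one prime at a time, of the Helly property used in \cite{Dom,CCC}. For a subgroup $U\le\Gamma$ put $L_S^U=\{v\in\Z^S:\sigma(v)\in U\}$.

\begin{lemma}\label{helly}
Let $A\subset S\ne\emptyset$ and $d=[\gen S+U:\gen A+U]$. Then
\[
dL_S^U\subset\sum_{a\in S}L^U_{A\cup\{a\}}.
\]
For each prime $p$, one can choose $A$ with $|A|\le r_p(\Gamma/U)$ and $p\nmid d$.
\end{lemma}

\begin{proof}
For each $a\in S$ there is $u_a\in\Z^A$ with $de_a-u_a\in L^U_{A\cup\{a\}}$. If $v\in L^U_S$, then $dv-\sum_av_a(de_a-u_a)\in L_A^U$. For the last assertion let $Q=(\gen S+U)/U$, and choose $A\subset S$ representing a basis of $Q/pQ$.
\end{proof}

\subsection{Completing a set at random}
The following proposition reduces upper bounds to the design of a test. The device of treating separately the primes that divide a determinant is familiar from random integer matrices \cite{NP}.

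\begin{proposition}\label{complete}
Let $F^0\subset L^+$, and let $v$ be a random element of $L^+$, all these vectors having entries at most $2N$. Let $\mathcal S=\{S\subset\Gamma:|S|\ge N-s\}$. Suppose that for every $S\in\mathcal S$:
\begin{itemize}
\item[(i)] $L_S/\gen{F^0_S}$ is generated by $R$ elements;
\item[(ii)] $v$ detects each ambiguity of $F^0$ on $S$ with probability at least $\kappa$.
\end{itemize}
Then $\mu_G(s)\le|F^0|+2M$, where $M=\lceil8\kappa^{-1}(R+\log|\mathcal S|+4\log N)\rceil$.
\end{proposition}

\begin{proof}
Fix $S$ and a prime $p$, and draw $M$ independent copies of $v$. Let $\Lambda_i$ be generated by $pL_S$, by $F^0_S$, and by those of the first $i$ copies that lie in $L_S$. As long as $\Lambda_i\neq L_S$, the next copy enlarges it with conditional probability at least $\kappa$. By (i), at most $R$ enlargements are needed to reach $L_S$. Since $\kappa M\ge2R$, Chernoff's inequality gives
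\begin{equation}\label{chernoff}
\PP(\Lambda_M\ne L_S)\le\PP(\mathrm{Bin}(M,\kappa)<R)\le e^{-\kappa M/8}\le|\mathcal S|^{-1}N^{-4}.
\end{equation}

Now add two independent batches of $M$ copies to $F^0$. Apply \eqref{chernoff} to the first batch with $p=2$. If it succeeds, the vectors obtained so far that lie in $L_S$ generate a subgroup of finite index. By Hadamard's inequality this index is at most $(2N^{3/2})^N$, so it has at most $N^3$ prime divisors. Apply \eqref{chernoff} to the second batch for each of these primes.

If all these trials succeed, the final set $F$ satisfies $\gen{F_S}+pL_S=L_S$ for every prime $p$, and hence $\gen{F_S}=L_S$. The probability of a failure for some $S$ is at most $(1+N^3)N^{-4}<1$.
\end{proof}

To verify (ii) we use the linearity test of \cite{BLR}, with its standard proof. In the next lemma, each occurrence of a variable $\Theta_a$ in a formula denotes an independent sample.

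\begin{lemma}\label{blr}
Let $U$ be a finite Abelian group. For $a\in U$ let $\Theta_a$ be a random element of $\T$ with finitely many values. Suppose that, for independent uniform $a,b\in U$,
\begin{equation}\label{tests}
\PP(\Theta_a+\Theta_{-a}\ne0)\le\tfrac1{20},\qquad
\PP(\Theta_a+\Theta_b+\Theta_{-a-b}\ne0)\le\tfrac1{20}.
\end{equation}
Then there is a homomorphism $\chi:U\to\T$ with $\PP(\Theta_a\ne\chi(a))\le\frac18$.
\end{lemma}

\begin{proof}
The hypotheses give $\PP(\Theta_a+\Theta_b\ne\Theta_{a+b})\le\frac1{10}$. Fix $a$ and take $b,c$ uniform. Each of $\Theta_{a+b}+\Theta_c$ and $\Theta_{a+c}+\Theta_b$ equals a common further sample $\Theta_{a+b+c}$ with probability at least $\frac9{10}$. So two independent copies of $\Theta_{a+b}-\Theta_b$ agree with probability at least $\frac45$. Hence this difference takes some value $\chi(a)$ with probability at least $\frac45$.

For fixed $a,a'$, the three differences among $\Theta_b,\Theta_{b+a},\Theta_{b+a+a'}$ all take their typical values with positive probability. Thus $\chi$ is additive. Finally, for uniform $a$ we have $\frac45\PP(\Theta_a\neq\chi(a))\le\frac1{10}$.
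\end{proof}

\section{Monomial maps for signals with few zeros}

\subsection{The construction}
In this subsection $1\le s\le N/100$. Fix a prime $w$ with
\[
8s+7\log N\le w\le2(8s+7\log N).
\]
Call $F$ \emph{isolating} if, whenever $a\in B\subset\Gamma$ and $|B|\le2s$, some $v\in F$ has $v_a=1$ and $\supp v\cap B=\{a\}$.

\begin{proposition}\label{seed}
There is an isolating set $F^0\subset L^+$, with entries at most $N$ and $|F^0|\le N+6sw$, such that $L_S/\gen{F_S^0}$ is generated by $8sw$ elements whenever $|S|\ge N-s$.
\end{proposition}

\begin{proof}
\emph{Case 1: $N>8sw$.} Let $J=\lceil N/w\rceil>8s$. Place the elements of $\Gamma$ at distinct positions of the grid $\Z_J\times\Z_w$, leaving fewer than $w$ positions blank. Let $C_0,\dots,C_{J-1}\subset\Gamma$ be the rows.

We can arrange that every row generates $\Gamma$. Indeed, the complement in $\Gamma$ of a maximal subgroup fills at least a quarter of the grid. In a random placement a given row misses it with probability at most $(3/4)^w<N^{-2}$. There are at most $N$ rows, and at most $N$ maximal subgroups, since each is the kernel of a character.

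For each position $u=(i,k)$, blank or not, let $P_u\subset\Gamma$ consist of the elements placed on the parabola
\[
\{(i-d,\;k+d^2):0\le d\le4s\}.
\]
Since $C_{i-1}$ generates $\Gamma$, there is a vector $r_u$ supported in $C_{i-1}$, with entries in $\{0,\dots,N-1\}$, such that
\[
v_u=1_{P_u}+r_u\in L^+.
\]
Let $F^0$ consist of all the $v_u$ and a basis of $L_T$, where $T=C_0\cup\dots\cup C_{4s-1}$. Then $|F^0|\le N+w+4sw$.

Suppose that $a$ is at position $u$ in row $i$, where $4s\le i<J$. Then $v_u-e_a$ is supported in rows $0,\dots,i-1$. Eliminating the rows from the last one downward reduces any element of $L$ to $L_T$, so $F^0$ generates $L$. Each point lies in the support of at most $4s+1+w\le2w$ of the $v_u$. So if $|S|\ge N-s$, at most $2sw+4sw$ members of $F^0$ lie outside $F_S^0$. They generate $L/\gen{F^0_S}$, and its subgroup $L_S/\gen{F_S^0}$ needs no more generators.

To prove isolation, let $a\in B$ be at position $(i,k)$, and consider
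\[
u_d=(i+d,\;k-d^2),\qquad 2\le d\le4s.
\]
Each $P_{u_d}$ contains $a$. The vectors $r_{u_d}$ are supported in distinct rows, none of which is row $i$. Thus each $v_{u_d}$ has coefficient $1$ at $a$.

Let $b\ne a$ be at position $(i',k')$. If $b\in P_{u_d}$, then there is an integer $f$ with $0<|f|\le4s$ such that
\[
i'-i\equiv f\pmod J,\qquad k'-k\equiv(d-f)^2-d^2=f^2-2df\pmod w.
\]
The first congruence determines $f$, and then the second determines $d$. So $b$ lies in at most one $P_{u_d}$, and in the support of at most one $r_{u_d}$. The points of $B\setminus\{a\}$ therefore rule out at most $4s-2$ of the $4s-1$ values of $d$.

\emph{Case 2: $N\le8sw$.} The bound on generators is now automatic. Since $N\le w^2$, we may regard $\Gamma$ as a subset of the plane $\FF_w^2$. Take the $6sw$ lines having one of $6s$ fixed slopes. For each line, let $X$ be its intersection with $\Gamma$, choose $b\in\Gamma$ uniformly and independently, and put into $F^0$ the vector
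\begin{equation}\label{long}
1_X+e_b+e_{-\sigma(1_X)-b}.
\end{equation}
It suffices to consider $a\in B$ with $|B|=2s$. At least $4s$ of our lines meet $B$ exactly in $a$. For each of them, one of the two added points falls in $B$ with probability at most $4s/N$. So isolation fails with probability at most
\[
2s\binom N{2s}\Big(\frac{4s}N\Big)^{4s}\le2s\Big(\frac{8es}N\Big)^{2s}<1.\qedhere
\]
\end{proof}

\begin{proposition}\label{upperfew}
If $1\le s\le N/100$, then $\mu_G(s)\le N+O(s^2+s\log N)$.
\end{proposition}

\begin{proof}
Take $F^0$ from Proposition \ref{seed}. Choose $a,b\in\Gamma$ uniformly, and let $X$ contain each point of $\Gamma$ with probability $1/(2s)$, all independently. Let $v$ be, with equal probabilities, $e_a+e_{-a}$, or $e_a+e_b+e_{-a-b}$, or the vector \eqref{long}. We verify (ii) of Proposition \ref{complete} with $\kappa=1/150$. The result then follows, since $R=8sw$ and $|\mathcal S|\le(N+1)^s$.

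Let $\theta$ be an ambiguity of $F^0$ on $S=\Gamma\setminus Z$, where $|Z|\le s$. Put $\Theta_a=\theta(a)$ on $S$ and $\Theta_a=0$ on $Z$. If \eqref{tests} fails, then one of the first two types of vector detects $\theta$ with probability at least $\frac1{20}-\frac3{100}=\frac1{50}$.

Otherwise, subtract from $\theta$ the homomorphism given by Lemma \ref{blr}. Then $E=\{a\in S:\theta(a)\ne0\}$ satisfies $0<|E|\le N/8$. In fact $|E|>s$. If not, a vector isolating a point of $E$ within $B=E\cup Z$ would be a member of $F_S^0$ on which $\theta$ is nonzero.

Fix $E_0\subset E$ of size $s$. With probability at least $\frac12$ the set $X$ avoids $Z$. Condition on this and on $X\setminus E_0$. The events $|X\cap E_0|=0$ and $|X\cap E_0|=1$ each have probability at least $\frac14$, and one of them forces $\theta(1_X)\neq0$. Given $X$, the two added points in \eqref{long} avoid $E\cup Z$ with probability at least $1-2(\frac18+\frac1{100})>\frac12$. So the third type detects $\theta$ with probability at least $\frac1{16}$.
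\end{proof}

\subsection{Lower bounds}
The first argument resembles Bassalygo's bound for superimposed codes (see \cite{DR}). The second is a sphere-packing bound.

\begin{proposition}\label{quad}
Let $F\subset L$ be $s$-complete, with $s<N/2$. Then each $a\neq0$ lies in the support of at least $s$ members of $F$, and $|F|\ge N+\binom s2$.
\end{proposition}

\begin{proof}
Let $|Z_0|=i<s$, and let $a\notin Z_0$ be nonzero. We claim that at least $s-i$ members have a support that contains $a$ and avoids $Z_0$. Suppose not. From each such support other than $\{a\}$, add to $Z_0$ a point different from $a$. This gives a set $Z$ with $|Z|\le s-1$. Put $S=\Gamma\setminus Z$. The set $S\setminus\{a\}$ generates $\Gamma$, so some vector of $L_S$ has coefficient $1$ at $a$. But the coefficient at $a$ of every member of $F_S$ is divisible by the order of $a$, a contradiction.

Now delete $s$ nonzero points one at a time. This removes at least $s+(s-1)+\dots+1$ members of $F$. The remaining members generate a lattice of rank $N-s$.
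\end{proof}

Applying this with $\lfloor s/2\rfloor$ in place of $s$, we find that for all $0\le s<N$ every $s$-complete set satisfies
\begin{equation}\label{basic}
|F|\ge c\,(N+s^2).
\end{equation}

\begin{proposition}\label{packing}
Let $F\subset L$ be $s$-complete, with $s<N/4$, and put $k=|F|-N$. Then $2^k\ge\binom D{\lfloor s/2\rfloor}$ for some nonnegative integer $D\ge N/2-k-\log_2N$.
\end{proposition}

\begin{proof}
Let $Y$ be the set of points $a$ such that $F$ contains no nonzero multiple of $e_a$. Fix a prime $p\mid N$. At least $N/2$ points $a$ have order divisible by $p$, and for these every multiple of $e_a$ in $L$ vanishes modulo $p$. The image of $L$ in $\FF_p^\Gamma$ has codimension $r_p(\Gamma)\le\log_2N$, so at most $k+\log_2N$ members of $F$ vanish modulo $p$. Hence $|Y|\ge N/2-k-\log_2N$. Let $F'$ consist of the members whose support meets $Y$, and put $D=|F'|$. Since $L$ has full rank, $D\ge|Y|$.

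The binary code
\[
\mathcal C=\{(\varphi(v))_{v\in F}:\varphi\in\mathrm{Hom}(L,\FF_2)\}\subset\FF_2^F
\]
has codimension $k$. We claim that no nonzero word is supported on a set $F''\subset F'$ with $|F''|\le s$. Given this, the subsets of $F'$ of size $\lfloor s/2\rfloor$ lie in distinct cosets of $\mathcal C$, and the proposition follows.

Suppose that $\varphi$ gives such a word. Choose $Z\subset Y$, with $|Z|\le s$, meeting the support of every member of $F''$. By completeness $\varphi$ vanishes on $L_{\Gamma\setminus Z}$. This is the kernel of the coordinate projection $L\to\Z^Z$, which is onto because $\Gamma\setminus Z$ generates $\Gamma$. Hence $\varphi(v)=\sum_{a\in Z}c_av_a$, where $c_a\in\FF_2$ and $c_b=1$ for some $b\in Z$.

Since $b\in Y$, there is a second set $Z'$, with $|Z'|\le s$ and $b\notin Z'$, meeting the same supports. So $\varphi$ also vanishes on $L_{\Gamma\setminus Z'}$. The complement of $Z\cup Z'$ generates $\Gamma$, so some $v\in L$ has $v_b=1$ and vanishes on the rest of $Z\cup Z'$. Then $\varphi(v)=1$ and $v\in L_{\Gamma\setminus Z'}$, a contradiction.
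\end{proof}

\begin{proof}[Proof of Theorem \ref{few}]
Proposition \ref{quad} gives $k=|F|-N\ge s^2/4$. This proves the lower bound if $s\ge\log N$ or if $N$ is bounded. Otherwise $s<\log N$ and $N$ is large. Then either $k\ge N/8\ge s\log N$, or Proposition \ref{packing} gives $D\ge N/4$ and
\[
k\ge\lfloor s/2\rfloor\log_2\frac N{4s}\ge c\,s\log N.
\]
For $s\le N/100$ the upper bound is Proposition \ref{upperfew}. For larger $s$ we apply Proposition \ref{uppermany} below with $\delta=\frac12+\varepsilon$. Then $j=0$, and $\mu_G(s)=O_\varepsilon(N^2)=O_\varepsilon(s^2)$.
\end{proof}

\section{Monomial maps for signals with many zeros}

\subsection{A fixed fraction of the spectrum}
A support of density below $\frac12$ can lie almost entirely in a proper subgroup. The following standard kind of spectral argument finds the subgroup on which we should test.

\begin{lemma}\label{subgroup}
For $0<\delta<1$ there is $h=h(\delta)$ with the following property. If $|S|\ge\delta N$, there is a subgroup $U\le\Gamma$ of index at most $1/\delta$ such that each $a\in U$ is, for some $2\le k\le h$, the sum of at least $\delta^kN^{k-1}/4$ ordered $k$-tuples from $S$.
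\end{lemma}

\begin{proof}
For a character $\gamma:\Gamma\to\C^*$, let $\phi(\gamma)$ be its mean over $S$. By Parseval's identity, $\sum_\gamma|\phi(\gamma)|^2\le1/\delta$. Choose $0<\lambda_0<1$ with $\delta^{-1}(1-\lambda_0)^{-2}<\lfloor1/\delta\rfloor+1$. Then choose positive integers $h_i$ and numbers $0<\lambda_{i+1}\le\lambda_i/4$ successively, so that
\[
(1-\lambda_i/2)^{h_i/2}\le\delta/4,\qquad(h_i+2)\sqrt{2\lambda_{i+1}}\le1/2.
\]
With the uniform probability measure on $S$, put
\[
\Delta_i=\{\gamma:1-\operatorname{Re}\phi(\gamma)\le\lambda_i\}=\{\gamma:\|1-\gamma\|_{L^2(S)}\le\sqrt{2\lambda_i}\}.
\]
These sets decrease, contain $1$, and have at most $1/\delta$ elements. So $\Delta_i=\Delta_{i+1}$ for some $i\le1/\delta$. The triangle inequality gives $\Delta_{i+1}\Delta_{i+1}\subset\Delta_i$, so $\Delta_i$ is a group. Let $U$ be its annihilator, which has index $|\Delta_i|$.

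Let $\xi$ be the sum of $2+\mathrm{Bin}(h_i,\frac12)$ independent uniform elements of $S$. Then
\[
\psi(\gamma):=\mathbb E\,\gamma(\xi)=\phi(\gamma)^2\Big(\frac{1+\phi(\gamma)}2\Big)^{h_i}.
\]
On $\Delta_i=\Delta_{i+1}$ we have $|1-\psi|\le\frac12$. Off this set $|(1+\phi)/2|^2\le1-\lambda_i/2$, so $|\psi|\le\delta|\phi|^2/4$. For $a\in U$, Fourier inversion gives $N\,\PP(\xi=a)\ge\frac12-\frac14$. So for some $2\le k\le h_i+2$, at least $|S|^k/(4N)$ of the $k$-tuples from $S$ have sum $a$.
\end{proof}

\begin{proposition}\label{uppermany}
Let $0<\delta<1$, and let $j$ be the largest integer satisfying \eqref{jdef}. Then $\mu_G(\lfloor(1-\delta)N\rfloor)=O_\delta(N^{j+2})$.
\end{proposition}

\begin{proof}
We may assume that $N$ is large in terms of $\delta$. Let $F^0$ be the union of bases of $L_A$ over all $|A|\le j+2$. Since $j\le\log_2(1/\delta)$, we have $|F^0|=O_\delta(N^{j+2})$.

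For $a\in\Gamma$ define a random vector $r(a)=e_{a_1}+\dots+e_{a_k}$ by choosing $k\in\{2,\dots,h\}$ uniformly, and then a uniform $k$-tuple in $\Gamma$ with sum $a$. Let $z$ be a combination of $j+1$ uniformly chosen vectors $e_c$, with uniform coefficients in $\{0,\dots,\lfloor1/\delta\rfloor\}$. With $a,b\in\Gamma$ uniform and all choices independent, let $v$ be one of
\[
r(a)+r(-a),\qquad r(a)+r(b)+r(-a-b),\qquad z+r(a)+r(-\sigma(z)-a),
\]
each with probability $\frac13$. In Proposition \ref{complete} we can take $R=N$, and $|\mathcal S|\le2^N$. So it suffices to prove (ii) with $\kappa=c_\delta N^{-j-1}$.

Let $|S|\ge\delta N$, and let $\theta$ be an ambiguity of $F^0$ on $S$, of order $p$ on $L_S$. Take $U$ from Lemma \ref{subgroup}. For $a\in U$, the vector $r(a)$ is supported in $S$ with probability at least $\beta=\delta^h/(4h)$. Let $\Theta_a$ be $\theta(r(a))$ conditioned on this event. If \eqref{tests} fails on $U$, then one of the first two types detects $\theta$ with probability at least $\delta^2\beta^3/20$. Otherwise extend the homomorphism of Lemma \ref{blr} to $\Gamma$ and subtract it from $\theta$. Now $\PP(\Theta_a\ne0)\le\frac18$ for uniform $a\in U$.

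We must have $r_p(\Gamma)\ge j+2$. If not, Lemma \ref{helly} for the zero subgroup would give $dL_S\subset\gen{F_S^0}$ with $p\nmid d$, and $\theta$ would vanish on $L_S$. The maximality of $j$ now gives $p^{j+1}>1/\delta\ge|\Gamma/U|$, so $r_p(\Gamma/U)\le j$.

For $p\nmid d$ the map $\theta$ is nonzero on $dL_S\subset dL^U_S$. By Lemma \ref{helly} it is therefore nonzero on $L_B^U$ for some $B\subset S$ with $|B|\le j+1$. This lattice has a basis with entries in $\{0,\dots,|\Gamma/U|\}$. Let $z_0$ be a basis vector with $\theta(z_0)\neq0$. We have $\PP(z=z_0)\ge(N(1+1/\delta))^{-j-1}$. Given $z=z_0$, with probability at least $\frac34\delta\beta^2$ both $r(a)$ and $r(-\sigma(z_0)-a)$ are supported in $S$ and annihilated by $\theta$. In that event the third type detects $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fraction}]
Only the lower bound remains, and for $j=0$ it is \eqref{basic}. Let $j\ge1$, take $p$ as in \eqref{jdef}, and let $F\subset L$ be $\lfloor(1-\delta)N\rfloor$-complete. Choose a surjective homomorphism $\pi:\Gamma\to\FF_p^{j+1}$ and a basis $f_0,\dots,f_j$ of the target. Put $U=\pi^{-1}(\FF_pf_0)$. Since $1/\delta$ is not a prime power and $|U|=N/p^j$,
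\[
D:=\min(|U|/2,\ |U|-\delta N)\ge c_\delta N.
\]
Consider a tuple $(a_0,\dots,a_j)$ with $\pi(a_i)=f_i$ for $i\ge1$ and $\pi(a_0)=f_0-f_1-\dots-f_j$. We claim that at least $D$ members of $F$ have a support consisting of $a_0,\dots,a_j$ and a nonempty subset of $U$.

If not, delete from $U$ one point of each such support. The remaining set $S'$ generates $U$ and has more than $\delta N$ points. Put $S=S'\cup\{a_0,\dots,a_j\}$. Since $\sum a_i\in U$, some vector of $L_S$ has coefficient $1$ at $a_0$. So some $v\in F_S$ has $p\nmid v_{a_0}$. The equation $\pi(\sigma(v))=0$ shows that $v_{a_i}\equiv v_{a_0}\pmod p$ for all $i$, and that $\supp v$ meets $U$. This contradicts the choice of $S'$.

There are $(N/p^{j+1})^{j+1}\ge c_\delta N^{j+1}$ tuples, and different tuples account for different members of $F$.
\end{proof}

\subsection{The case of images}
Let $\Gamma\cong\Z_n\times\Z_m$ with $\gcd(n,m)>1$, and let $q$ and $t$ be as in Theorem \ref{images}. Constants must now be independent of $t/N$, so we use an explicit construction.

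\begin{proposition}\label{upperimage}
We have $\mu_G(s)=O\big(N^3/t+N^2(N-qt)_+\big)$.
\end{proposition}

\begin{proof}
We construct a family $\mathcal E$ of $O(N^2/t+N(N-qt)_+)$ sets of size at most two with this property: if $|S|\ge t$ and $p$ is prime, some $A\in\mathcal E$ satisfies $A\subset S$ and $p\nmid[\gen S:\gen A]$. By Lemma \ref{helly}, the bases of $L_{A\cup\{a\}}$ for $A\in\mathcal E$ and $a\in\Gamma$ then form an $s$-complete set of size at most $3N|\mathcal E|$.

If $N-qt>N/3$, take all sets of size at most two. So assume $N-qt\le N/3$. Let $P$ be the set of primes dividing $\gcd(n,m)$. For $p\in P$, identify $\Gamma/p\Gamma$ with the field $\FF_{p^2}$ and choose a generator $\omega_p$ of $\FF_{p^2}^*$. The map $\Gamma\to\prod_{p\in P}\FF_{p^2}$ is onto, with fibers of equal size. So some permutation $\tau$ of the set $\Gamma$ covers multiplication by $(\omega_p)_{p\in P}$. If $a\notin p\Gamma$ and $1\le i\le p$, then $a$ and $\tau^ia$ form a basis of $\Gamma/p\Gamma$, because $\omega_p^i\notin\FF_p$.

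The set $\Omega=\Gamma\setminus\bigcup_{p\in P}p\Gamma$ is $\tau$-invariant and has $N\prod_{p\in P}(1-p^{-2})>N/2$ elements. Choose $W_0\subset\Omega$ with
\[
|W_0|=\lfloor\tfrac32(N-qt)_+\rfloor+1,
\]
consisting of whole cycles of $\tau$ and one run of consecutive elements of a cycle. Put $K=\lceil2N/t\rceil$ and $W=\bigcup_{i=0}^K\tau^{-i}W_0$, so that $|W|\le|W_0|+K$. Let $\mathcal E$ consist of the singletons, the pairs meeting $W$, and the sets $\{a,\tau^ia\}$ with $1\le i\le K$. It has the stated size.

Fix $S$ and $p$. If $p\notin P$, then $r_p(\Gamma)\le1$ and a singleton works. Let $p\in P$. If $a\in S\cap W$, then $a\notin p\gen S$. So $a$ and some element of $S$ span $\gen S/p\gen S$, and we are done.

Suppose then that $S\cap W=\emptyset$ and that no set $\{a,\tau^ia\}$ in $\mathcal E$ works. The sets $\tau^i(S\setminus p\Gamma)$, for $0\le i\le\min(p,K)$, are then pairwise disjoint, and they avoid $W_0$ and $p\Gamma$. If $p\le K$, this gives
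\[
|S|\le\frac N{p^2}+\frac{N-N/p^2-|W_0|}{p+1}=\frac Np-\frac{|W_0|}{p+1}<t,
\]
because $|W_0|>(1+\frac1p)(N-pt)$. If $p>K$, it gives
\[
|S|\le\frac N{p^2}+\frac N{K+1}\le\frac{2N}{K+1}<t.
\]
Both contradict $|S|\ge t$.
\end{proof}

\begin{proposition}\label{lowerimage}
Let $F\subset L$ be $s$-complete. Then $|F|\ge N^2(N-qt)_+/96$. If $N/(2q)<t\le N/16$, then also $|F|\ge N^3/(128t)$.
\end{proposition}

\begin{proof}
There are $q+1$ subgroups $H$ of index $q$. The sets $H\setminus q\Gamma$, which we call \emph{classes}, partition $\Gamma\setminus q\Gamma$. Each has $N(q-1)/q^2\ge N/(2q)$ elements.

Assume $t<N/q$. Fix $H$, and two points $a,b\notin H$ in different classes. We claim that at least $(N/q-t)/2$ members of $F$ have a support that meets $H\setminus q\Gamma$ and whose part outside $H$ is $\{a,b\}$. If not, delete from $H$ one point of each such support. The remaining set $S'$ has more than $(N/q+t)/2$ points, so it generates $H$ and $|S'|\ge t$. Then $S'\cup\{b\}$ generates $\Gamma$, so some $v\in F$ supported in $S'\cup\{a,b\}$ has $q\nmid v_a$. Reducing $\sigma(v)=0$ modulo $H$ gives $v_b\neq0$. Reducing it modulo $q\Gamma$ shows that $\supp v$ meets $H\setminus q\Gamma$. This contradicts the choice of $S'$.

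The number of choices of $(H,\{a,b\})$ is at least $(q+1)\binom q2\big(\frac N{2q}\big)^2\ge qN^2/16$. A member counted above meets exactly three classes, so it is counted at most three times. The first bound follows.

Now let $N/(2q)<t\le N/16$. Fix $a\notin q\Gamma$, in the class of $H$. Let $F(a)$ consist of the members $v$ with $q\nmid v_a$ and $\supp v\cap H=\{a\}$. Each has at least three points in its support, since $a$ and any $b\notin H$ are independent modulo $q\Gamma$. A set $S'\subset\Gamma\setminus H$ with $|S'|\ge2t>N/q$ lies in no subgroup of index $q$, so $[\Gamma:\gen{S'}]$ is prime to $q$. By completeness, $S'\cup\{a\}$ then contains the support of a member of $F(a)$.

Let $X$ contain each point of $\Gamma\setminus H$ independently with probability $\rho=8t/N\le\frac12$, so that $\mathbb E|X|\ge4t$. For each member of $F(a)$ supported in $X\cup\{a\}$, delete from $X$ one point of its support. Fewer than $2t$ points remain. Taking expectations gives
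\[
\sum_{v\in F(a)}\rho^{|\supp v|-1}\ge2t.
\]
Sum over the at least $3N/4$ choices of $a$. Since $k\rho^{k-1}\le3\rho^2$ for $k\ge3$, we obtain $3\rho^2|F|\ge\frac32Nt$, which is the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{images}]
For $s\le N/100$, Proposition \ref{upperfew} and $\mu_G(0)=N$ give $\mu_G(s)=O(N+s^2)$ for every group. If $\gcd(n,m)=1$, Lemma \ref{helly} shows that the bases of $L_A$ with $|A|\le2$ form an $s$-complete set of size $O(N^2)$. Together with \eqref{basic}, this settles the cyclic case.

Let $\gcd(n,m)>1$. For $s>N/100$ the upper bound is Proposition \ref{upperimage}. For the lower bound, the term $N$ comes from \eqref{basic} and the term $N^2(N-qt)_+$ from Proposition \ref{lowerimage}. The term $s^2N/t$ is covered by \eqref{basic} if $t>N/16$, by the second bound of Proposition \ref{lowerimage} if $N/(2q)<t\le N/16$, and by its first bound if $t\le N/(2q)$.
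\end{proof}

\begin{thebibliography}{99}

\bibitem{AW} K.~A.~S. Abdel-Ghaffar and J.~H. Weber. Parity-check matrices separating erasures from errors. \emph{IEEE Trans. Inform. Theory}, 59:3332--3346, 2013.

\bibitem{BLR} M.~Blum, M.~Luby, and R.~Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{J. Comput. System Sci.}, 47:549--595, 1993.

\bibitem{CCC} J.~Cahill, A.~Contreras, and A.~Contreras Hip. Classifying signals under a finite Abelian group action: the finite dimensional setting. arXiv preprint, November 2019.

\bibitem{Dom} M.~Domokos. Degree bound for separating invariants of abelian groups. \emph{Proc. Amer. Math. Soc.}, 145:3695--3708, 2017.

\bibitem{DJ} E.~Dufresne and J.~Jeffries. Mapping toric varieties into low dimensional spaces. arXiv:1602.07585, 2016.

\bibitem{DR} A.~G. D'yachkov and V.~V. Rykov. Bounds on the length of disjunctive codes. \emph{Problemy Peredachi Informatsii}, 18(3):7--13, 1982.

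\bibitem{GS} O.~Goldreich and M.~Sudan. Locally testable codes and PCPs of almost-linear length. \emph{J. ACM}, 53:558--655, 2006.

\bibitem{HL} E.~Hubert and G.~Labahn. Computation of invariants of finite abelian groups. \emph{Math. Comp.}, 85:3029--3050, 2016.

\bibitem{KS} W.~H. Kautz and R.~C. Singleton. Nonrandom binary superimposed codes. \emph{IEEE Trans. Inform. Theory}, 10:363--377, 1964.

\bibitem{MMSHM} S.~Mataigne, J.~Mathe, S.~Sanborn, C.~Hillar, and N.~Miolane. The selective $G$-bispectrum and its inversion: applications to $G$-invariant networks. arXiv:2407.07655, 2024.

\bibitem{NP} H.~H. Nguyen and E.~Paquette. Surjectivity of near-square random matrices. \emph{Combin. Probab. Comput.}, 29:267--292, 2020.

\bibitem{SZZ} B.~Schefler, K.~Zhao, and Q.~Zhong. On separating sets of polynomial invariants of finite abelian group actions. arXiv:2509.16097, 2025.

\bibitem{TFAV} Y.~Tsunoda, Y.~Fujiwara, H.~Ando, and P.~Vandendriessche. Bounds on separating redundancy of linear codes and rates of X-codes. arXiv:1609.03547, 2016.

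\end{thebibliography}
\end{document}
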